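\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Random Features Need Width $N^{\Theta(1/\delta^2)}$ to Separate\\ $N$ Convex Cells, and Two ReLU Layers Attain It}
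\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Yang showed that finite convex covers characterize the classes that ReLU networks can separate. They also showed that two random ReLU layers separate such classes when the difference cones are pointed. Their width bound is exponential in the number $N$ of convex cells, although $N^2+N$ deterministic neurons suffice. We determine the true dependence on $N$.

Two random ReLU layers succeed at width polynomial in $N$, also for unbounded cells. For classes at distance $\delta$ in the unit ball of $\R^d$, width $d\,N^{O(1/\delta^2)}$ suffices. Conversely, for every small $\delta$, all large $N$, and $d\ge\delta^{-2}\log N$, every feature map chosen independently of the classes needs $N^{\Omega(1/\delta^2)}$ features. This holds for any depth, activation, and weight distribution, even if no margin is required. The best margin attainable by a kernel is likewise $N^{-\Theta(1/\delta^2)}$.

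More generally, once $d$ and $\log N$ exceed a fixed power of $1/\delta$, we find the logarithm of the optimal width up to absolute constant factors, and show that two random ReLU layers attain it. The upper bound uses Gaussian smoothing. The lower bound encodes a matrix problem into convex cells with Reed--Solomon codes and applies Forster's theorem.
\end{abstract}

\section{Introduction}

A random neural network is a feature map that is fixed before any label is seen. Only an affine readout is fitted, so the basic question is how wide the network must be to make two classes linearly separable. Dirksen, Genzel, Jacques, and Stollenwerk \cite{DGJS} posed this question for entire, possibly infinite, classes. Their bounds, and those of Ghosal, Mahankali, and Sun \cite{GMS}, can be exponential in the dimension.

Liu and Yang \cite{LY} found a structure that removes this exponential dependence. Two classes can be separated with positive margin by a finite ReLU network exactly when they have finite convex covers with positive gaps between opposite cells. With at most $N$ cells per class, their deterministic network has $N^2+N$ neurons. For two random layers and pointed difference cones, they obtained widths linear in a squared Gaussian width, and proved this order sharp when $N$ is fixed. The prefactor for the second layer, however, grows like $\exp(CN\log N)$.

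This leaves open the price of not training the hidden layers. Is it exponential or polynomial in the number of cells? Could more depth, or an entirely different feature map, reduce it? We answer both questions.

Let $\cC(N,\delta,d)$ be the family of pairs
\begin{equation}\label{eq:classes}
S^+=\bigcup_iE_i^+,\qquad S^-=\bigcup_jE_j^-
\end{equation}
in the unit ball of $\R^d$ such that each union has at most $N$ nonempty closed convex cells and $\dist(S^+,S^-)\ge\delta$. Let $n_*$ be the least $n$ for which some random map into $\R^n$ makes each pair in $\cC(N,\delta,d)$ strictly linearly separable with probability at least $1/2$. Let $n_{\relu}$ be the least total width at which two random ReLU layers do so, with suitable bias ranges. Put
\begin{equation}\label{eq:H}
L=\frac{\min\{\log N,d\}}{\delta^2},\qquad
H=\begin{cases}L,&L\le d,\\ d\log(eL/d),&L>d.\end{cases}
\end{equation}
Our main result (Theorem~\ref{thm:optimal}) is that
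\[
\log n_*\ \asymp\ \log n_{\relu}\ \asymp\ H+\log d,
\]
with absolute constants, whenever $\delta$ is small and $d,\log N\ge\delta^{-26}$. In particular, both widths are $N^{\Theta(1/\delta^2)}$ for $\delta^{-2}\log N\le d\le N^{1/\delta^2}$.

The paper makes three contributions.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item \textbf{Polynomial width.} Under the hypotheses of \cite{LY}, the first width can be logarithmic in $N$ and the second polynomial in $N$. Both remain linear in the squared Gaussian width (Theorems~\ref{thm:first} and~\ref{thm:second}).
\item \textbf{A matching lower bound for all feature maps.} The degree of this polynomial must be of order $\delta^{-2}$ for every feature map that is independent of the classes. The same exponent limits the margin of every kernel (Theorem~\ref{thm:lower}).
\item \textbf{The onset of the curse of dimensionality.} The optimal width becomes exponential in $d$ when $\log N$ reaches order $\delta^2d$, and it saturates at $\delta^{-\Theta(d)}$. Two random ReLU layers are optimal throughout, up to a constant factor in the exponent.
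\end{enumerate}

Section~\ref{sec:upper} states the separation theorems. Section~\ref{sec:lower} states the lower bounds and discusses earlier work, including the origins of our techniques. The proofs are collected in the appendices.

\section{Two-Layer ReLU Separation at Polynomial Width}\label{sec:upper}

We write $B_2^d$ and $S^{d-1}$ for the Euclidean unit ball and sphere, and $[n]=\{1,\dots,n\}$. For a bounded set $T$ and a standard Gaussian vector $g$, let
\[
w(T)=\E\sup_{u\in T}\ip gu,\qquad \bar w(T)=\E\sup_{u\in T}|\ip gu|.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $N\ge2$. The label $\chi(x)$ equals $\pm1$ for $x\in S^\pm$.

\subsection{Network model and angular gap}

As in \cite{DGJS,LY}, the network is $F=\widehat\Phi\circ\Phi$, where
\[
\Phi(x)=\sqrt{2/n}\,\relu(Wx+b),\qquad
\widehat\Phi(z)=\sqrt{2/\widehat n}\,\relu(\widehat Wz+\widehat b).
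\]
The entries of $W\in\R^{n\times d}$ and $\widehat W\in\R^{\widehat n\times n}$ are standard Gaussian. Those of $b$ and $\widehat b$ are uniform on $[-\lambda,\lambda]$ and $[-\widehat\lambda,\widehat\lambda]$, and all entries are independent.

Put $U_x=(x,\lambda)\in\R^{d+1}$ and let $0<\gamma\le1$. We call $S^+,S^-\subset\R^d$ \emph{$(N,\gamma)$-separated at scale $\lambda$} if they have the form \eqref{eq:classes}, with at most $N$ sets in each union, and there are $q_{ij}\in B_2^{d+1}$ with
\[
\chi(x)\ip{q_{ij}}{U_x}\ge\gamma\norm{U_x}\qquad(x\in E_i^+\cup E_j^-).
\]
The sets may be unbounded. Their size is measured by
\[
\omega=\bar w\bigl(\{x/\norm{U_x}:x\in S^+\cup S^-\}\bigr)\le\sqrt d.
\]
The next proposition shows that this definition covers both settings of the introduction.

\begin{proposition}[From distances to angles]\label{prop:gap}\leavevmode
\begin{enumerate}[label=(\roman*)]
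\item Every pair in $\cC(N,\delta,d)$ is $(N,\delta/4)$-separated at scale $1$.
\item Suppose each class has at most $N$ closed convex cells, possibly unbounded, each of which meets $RB_2^d$. Suppose $\delta_0=\dist(S^+,S^-)>0$ and the closed cones $K_{ij}$ generated by $E_i^+-E_j^-$ are pointed. Put
\[
\kappa=\min_{i,j}\dist\bigl(0,\conv(K_{ij}\cap S^{d-1})\bigr)>0,\qquad
\omega_*=\max_{i,j}w(K_{ij}\cap S^{d-1}).
\]
Then the classes are $(N,\kappa\delta_0/(30\lambda))$-separated at every scale $\lambda\ge R$, and $\omega^2\le C(\omega_*^2+\log N)$.
\end{enumerate}
\end{proposition}

\subsection{Separation by two random layers}

Fix classes that are $(N,\gamma)$-separated at scale $\lambda$. For $0<\eta<1$, put $\Gamma=\omega^2+\log(2N/\eta)$. The first layer only has to preserve the pairwise gaps and move the normalized data into a spherical cap, so it can be narrow.

\begin{theorem}[First layer]\label{thm:first}
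Let $n\ge C\gamma^{-2}\Gamma$ and $z_x=\Phi(x)/\norm{\Phi(x)}$. With probability at least $1-\eta/2$, the following hold on $S^+\cup S^-$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{U_x}/8\le\norm{\Phi(x)}\le5\norm{U_x}$.
\item There are $p_0,p_{ij}\in B_2^n$ with $\ip{p_0}{z_x}\ge1/40$ for all $x$, and $\chi(x)\ip{p_{ij}}{z_x}\ge\gamma/60$ for $x\in E_i^+\cup E_j^-$.
\item $\bar w(\{z_x:x\in S^+\cup S^-\})^2\le C\Gamma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Separation at polynomial width]\label{thm:second}
Suppose that
\[
n\ge C\gamma^{-2}\Gamma,\qquad \widehat n\ge N^{C/\gamma^2}\Gamma,\qquad 0\le\widehat\lambda\le\lambda.
\]
With probability at least $1-\eta$, there is a unit vector $v$ such that, for all $x\in S^+\cup S^-$,
\[
\chi(x)\ip v{F(x)}\ge N^{-C/\gamma^2}\norm{U_x},\qquad \norm{F(x)}\le16\norm{U_x}.
\]
\end{theorem}

Appendix~\ref{app:first} proves Proposition~\ref{prop:gap} and Theorem~\ref{thm:first}. Appendix~\ref{app:second} proves Theorem~\ref{thm:second}.

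Proposition~\ref{prop:gap}(ii) is the setting of \cite{LY}. There, with $\lambda=2R$ and $\widehat\lambda=\delta_0$, it suffices to take
\begin{equation}\label{eq:cone-widths}
n\ge C\Bigl(\frac R{\kappa\delta_0}\Bigr)^2\Bigl(\omega_*^2+\log\frac{2N}\eta\Bigr),\qquad
\widehat n\ge N^{CR^2/(\kappa\delta_0)^2}\Bigl(\omega_*^2+\log\frac2\eta\Bigr).
\end{equation}
Up to further logarithmic terms, the exponent of $N$ in \cite{LY} is of order $NR^2/(\kappa\delta_0^2)$. Thus the factor $N$ is replaced by $1/\kappa$, a gain as soon as $N\gg1/\kappa$. Remark~\ref{rem:kappa} shows that the power $\kappa^{-2}$ is necessary.

\section{Obstructions for Arbitrary Feature Maps and the Optimal Width}\label{sec:lower}

A \emph{random feature map} is any family $(F(x))_{x\in B_2^d}$ of random vectors on one probability space. Its law may depend on $N,\delta,d$, but not on the classes. No continuity is assumed. This includes random networks of any depth and their tangent features at initialization. We say that $F$ \emph{separates} a pair if some affine function is positive on $F(S^+)$ and negative on $F(S^-)$. Our lower bounds use only finitely many values of $F$, so they also hold for outer probabilities.

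\subsection{Necessity of the exponent $\delta^{-2}$}

In this section we assume
\begin{equation}\label{eq:range}
0<\delta\le2^{-19},\qquad d\ge\delta^{-26},\qquad \log N\ge\delta^{-24}.
\end{equation}
These thresholds are not optimized. Recall from \eqref{eq:H} that $e^{H}=N^{1/\delta^2}$ when $d\ge\delta^{-2}\log N$.

\begin{theorem}[Lower bound for all feature maps]\label{thm:lower}
Assume \eqref{eq:range}, and let $F$ be a random feature map.
\begin{enumerate}[label=(\roman*)]
\item If $F$ takes values in $\R^n$, then some pair in $\cC(N,\delta,d)$ is separated by $F$ with probability at most $(n+1)e^{-cH}$.
\item Let $F$ take values in the unit ball of a separable real Hilbert space, and let $0<t\le1$. Then, for some pair in $\cC(N,\delta,d)$, the probability that there exist $\norm v\le1$ and $\tau\in\R$ with
\[
\chi(x)\bigl(\ip v{F(x)}+\tau\bigr)\ge t\qquad(x\in S^+\cup S^-)
\]
is at most $t^{-1}e^{-cH}$.
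\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Each input determines a matrix through a random key. The input is positive if some row consists of the symbol $\oplus$, and negative if some column consists of $\ominus$. A row and a column always meet, so inputs with opposite labels disagree at the common entry. An error-correcting code turns this disagreement into a gap between convex cells. The same code makes the average score of any feature map behave like a low-degree function of the matrix, and such functions cannot distinguish the two cases.

\begin{remark}[Necessity of $\kappa^{-2}$]\label{rem:kappa}
Take a pair in $\cC(N,\delta,d)$ and its vectors $q_{ij}$ from Proposition~\ref{prop:gap}(i). Replace each cell $E^\pm$ by
\[
\conv\bigl(\{\pm e_{d+2}\}\cup\{\delta^{-1}(x,1,0):x\in E^\pm\}\bigr)\subset\R^{d+2}.
\]
The functional $(q_{ij},1)$ has norm at most $\sqrt2$. It is at least $1/4$ on the $i$th new positive cell and at most $-1/4$ on the $j$th new negative cell. All new points have norm at most $\sqrt2/\delta$. Hence the new cells satisfy Proposition~\ref{prop:gap}(ii) with $R=1$, $\delta_0\ge1/3$, and $\kappa\ge\delta/8$. They contain the old cells' images under a fixed affine embedding. By Theorem~\ref{thm:lower}, the exponent in \eqref{eq:cone-widths} cannot be $o(\kappa^{-2})$, even when $R/\delta_0\le3$.
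\end{remark}

\subsection{The optimal width}

\begin{theorem}[Optimal width]\label{thm:optimal}
Under \eqref{eq:range},
\[
c\,(H+\log d)\le\log n_*\le\log n_{\relu}\le C\,(H+\log d).
\]
In particular, $n_{\relu}\le n_*^{\,C}$.
\end{theorem}

The proof is completed in Appendix~\ref{app:optimal}. Table~\ref{tab:regimes} lists the resulting regimes.

\begin{table}[ht]
\centering
\caption{Worst-case widths under \eqref{eq:range}. Each entry is necessary for all random feature maps and sufficient for two random ReLU layers.}\label{tab:regimes}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Number of cells & Optimal width\\
\midrule
$\log N\le\delta^2d$ & $\bigl(d\,N^{1/\delta^2}\bigr)^{\Theta(1)}$\\[3pt]
$\delta^2d\le\log N\le d$ & $\bigl(e\log N/(\delta^2d)\bigr)^{\Theta(d)}$\\[3pt]
$\log N\ge d$ & $(1/\delta)^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with related work}

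\paragraph{Separation by random networks.}
The closest work is \cite{LY}. We take from it the lifting of the cells, the empirical estimate in Lemma~\ref{lem:empirical}, the use of Hermite coefficients, and the selection of neurons with small biases. Its lower bound concerns Gaussian ReLU layers and two cells per class. For unions of $N$ balls of sufficiently small radius $r$, the second width in \cite{DGJS} is $\exp(C\delta^{-8}(r^2d+\log N))$, up to powers of $\log(1/\delta)$ in the exponent. Theorem~\ref{thm:second} lowers $\delta^{-8}$ to $\delta^{-2}$, removes $r^2d$ from the exponent, and allows convex cells of any size. The one-layer bounds of \cite{GMS} are exponential in the dimension or in a squared Gaussian width.

\paragraph{Polyhedra with a margin.}
Klivans and Servedio \cite{KS} used polynomial features to learn a single intersection of $N$ halfspaces with margin $\delta$. Goel and Klivans \cite{GK} obtained a kernel method with complexity $N^{O(1/\delta)}$. Theorem~\ref{thm:lower} shows that this exponent does not extend to unions of cells. The algorithm of Patel and Vempala \cite{PV} chooses its halfspaces from the data, so our lower bound does not apply to methods of that kind. Smoothing at scale $\delta/\sqrt{\log N}$ and expanding the Gaussian likelihood ratio were used by Chandrasekaran et al.\ \cite{CKKMS}; see also Koehler and Wu \cite{KW}. We apply this idea to the whole two-level decision rule and invert the ReLU expansion exactly.

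\paragraph{Sign-rank.}
Theorem~\ref{thm:lower}(i) is a lower bound on the sign-rank of a partial matrix. It builds on Forster's theorem \cite{Forster}, on Sherstov's pattern matrices \cite{She}, and on their combination by Razborov and Sherstov \cite{RS}. Exponential sign-rank bounds are known for constant-depth circuits \cite{RS,SW} and for intersections of two halfspaces \cite{BJ}. In those results the relative gap tends to zero with the dimension, whereas here it is fixed. Like \cite{RS,BJ}, we show that a low-degree function with almost correct signs is uniformly small. Almost all our inputs are unlabeled, and we handle this by applying the same principle a second time, to the squared scores.

The row and column problem comes from symmetric alternation \cite{RuS}. Our analysis of it adapts Beigel's doubling argument \cite{Beigel} and the use of Markov's inequality by Nisan and Szegedy \cite{NS}. The encoding uses polynomial secret sharing \cite{Shamir}, whose link with degree lower bounds is developed in \cite{BIVW}. Reusing coordinates through sets with small intersections follows \cite{NW,Raz}. The bound $n_*\gtrsim d$ adapts the Borsuk--Ulam argument of Hatami, Hosseini, and Meng \cite{HHM}.

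\section{Conclusions}

For classes made of $N$ convex cells at a fixed gap $\delta$, leaving the hidden layers untrained has polynomial cost in $N$. The degree of the polynomial is of order $\delta^{-2}$, while a network adapted to the classes needs only $N^2+N$ neurons. No change of depth, activation, or distribution improves this degree by more than a constant factor.

We have not matched the absolute constants in the exponents. The lower bound also requires $\log N$ and $d$ to exceed a power of $1/\delta$, so it says nothing about a fixed number of cells with a shrinking gap.

\appendix

\section{Proofs for the first layer}\label{app:first}

\subsection{Angular gaps}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix $i,j$. Let $v$ be the direction of the point of least norm in the closure of $E_i^+-E_j^-$. Then $\ip v{x-y}\ge\dist(E_i^+,E_j^-)$ for $x\in E_i^+$ and $y\in E_j^-$.

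In case (i), there is therefore $|\tau|\le1$ with $\chi(x)(\ip vx-\tau)\ge\delta/2$ on both cells. Take $q_{ij}=(v,-\tau)/\sqrt2$ and use $\norm{U_x}\le\sqrt2$.

Case (ii) is a rescaled form of \cite[Lemma~A.1]{LY}. The direction $u$ of the point of least norm in $\conv(K_{ij}\cap S^{d-1})$ satisfies $\ip u{x-y}\ge\kappa\norm{x-y}$. Choose $x^\circ\in E_i^+$ and $y^\circ\in E_j^-$ of norm at most $R$, and set
\[
\tau_u=\sup_{y\in E_j^-}\ip uy,\qquad \tau_v=\frac{\delta_0}2+\sup_{y\in E_j^-}\ip vy,\qquad
\ell(x)=\ip{u+v}x-\tau_u-\tau_v.
\]
Comparison with $x^\circ$ and $y^\circ$ gives $|\tau_u|,|\tau_v|\le R$. For $x\in E_i^+$, the number $\ip ux-\tau_u$ is nonnegative and at least $\ip u{x-y^\circ}-2R\ge\kappa\norm x-3R$. The symmetric estimate holds on $E_j^-$. Hence
\[
\chi(x)\ell(x)\ge\max\{\delta_0/2,\ \kappa\norm x-3R\}\qquad(x\in E_i^+\cup E_j^-).
\]
Since $\delta_0\le2R\le2\lambda$ and $\kappa\le1$,
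\[
\norm{U_x}\le\norm x+\lambda\le\frac{|\ell(x)|+4\lambda}{\kappa}\le\frac{10\lambda}{\kappa\delta_0}|\ell(x)|.
\]
Thus $q_{ij}=\frac13(u+v,-(\tau_u+\tau_v)/\lambda)$ has the required properties.

To bound $\omega$, fix one point of norm at most $R$ in each class. Every $x$ equals the fixed point of the opposite class plus $rz$, where $z$ lies in some $K_{ij}\cap S^{d-1}$ and $|r|\le2\norm{U_x}$. So $\omega\le2+2\bar w(\bigcup_{i,j}K_{ij}\cap S^{d-1})$. Each of these at most $N^2$ sections satisfies $\bar w\le2\omega_*+1$. By Gaussian concentration, taking their union adds at most $C\sqrt{\log N}$.
\end{proof}

\subsection{Uniform estimates and the first layer}

The following lemma is essentially \cite[Lemma~A.3]{LY}.

\begin{lemma}\label{lem:empirical}
Let $(g_a,\beta_a)$, $a\in[n]$, be independent copies of $(g,\beta)$, where $g\sim N(0,I_k)$ and $\beta\in[-1,1]$ are independent. Let $A$ be measurable with $|A|\le B$, let $T\subset B_2^k$, and let $0<\xi<1$. With probability at least $1-\xi$, for all $u\in T$ and $|r|\le8$,
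\begin{multline*}
\Bigl|\frac1n\sum_aA(g_a,\beta_a)\relu(\ip{g_a}u+r\beta_a)-\E A(g,\beta)\relu(\ip gu+r\beta)\Bigr|\\
\le\frac{CB}{\sqrt n}\Bigl(\bar w(T)+\sqrt{\log(e/\xi)}\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Let $\epsilon_a$ be independent random signs. Symmetrization and contraction \cite[Chapters~4 and~6]{LT} bound the $L^p$ norm of the supremum of the left side by
\[
\frac{4B}n\Bigl\|\sup_{u\in T}\bigl|\ip{\textstyle\sum_a\epsilon_ag_a}u\bigr|+8\bigl|\textstyle\sum_a\epsilon_a\beta_a\bigr|\Bigr\|_{L^p}.
\]
By Gaussian concentration and Khintchine's inequality, this is at most $CBn^{-1/2}(\bar w(T)+\sqrt p)$. Apply Markov's inequality with $p=\log(e/\xi)$.
\end{proof}

We also use the Chevet--Gordon inequality together with Gaussian concentration \cite{Ver}. If $W$ is an $n\times k$ standard Gaussian matrix and $T\subset B_2^k$, then with probability at least $1-\xi$,
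\begin{equation}\label{eq:gordon}
\sup_{u\in T}\norm{Wu}\le\sqrt n+\bar w(T)+\sqrt{2\log(1/\xi)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Write $u=(u',u_0)=U_x/\norm{U_x}$ and $V_a=(W_{a,\cdot},b_a/\lambda)$. The $V_a$ are independent copies of $V=(g,\beta)$ with $\beta$ uniform on $[-1,1]$, and
\[
\Psi(u):=\Phi(x)/\norm{U_x}=\sqrt{2/n}\,\bigl(\relu\ip{V_a}u\bigr)_{a\in[n]}.
\]
Each of the following four steps fails with probability at most $\eta/8$.

\emph{Upper norm bound.} By \eqref{eq:gordon}, $\norm{Wu'}\le2\sqrt n$ for all $x$. Hence $\norm{\Psi(u)}\le3\sqrt2<5$.

\emph{The cap.} Jensen's inequality gives
\[
\E\relu\ip Vu\ge\max\{\norm{u'}/\sqrt{2\pi},\ u_0/4\}\ge1/(4\sqrt2).
\]
Put $p_0=n^{-1/2}(1,\dots,1)$. Lemma~\ref{lem:empirical} with $A=1$ gives $\ip{p_0}{\Psi(u)}\ge1/8$. This proves (i) and the first part of (ii).

\emph{Pairwise gaps.} For $q=(q',q_0)\in B_2^{d+1}$, define
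\[
A_q(V)=\sqrt{\pi/2}\,\norm{q'}\sign\ip{q'}g+3q_0\beta.
\]
This function is odd, $|A_q|\le4$, and $\E A_q(V)V=q$. Since $V$ is symmetric and $\relu(y)-\relu(-y)=y$,
\begin{equation}\label{eq:linear}
\E A_q(V)\relu\ip Vu=\tfrac12\ip qu.
\end{equation}
Apply Lemma~\ref{lem:empirical} to each $A_{q_{ij}}$ with $\xi=\eta/(8N^2)$. All empirical errors are then at most $\gamma/4$. The vector $p_{ij}=(A_{q_{ij}}(V_a))_a/(4\sqrt n)$ lies in $B_2^n$ and satisfies $\chi(x)\ip{p_{ij}}{\Psi(u)}\ge\sqrt2\gamma/16$ on $E_i^+\cup E_j^-$. Dividing by $\norm{\Psi(u)}\le5$ proves (ii).

\emph{Gaussian width.} Let $h\sim N(0,I_n)$. ReLU is $1$-Lipschitz and vanishes at zero. The Sudakov--Fernique inequality, with the origin added to the index set, therefore gives
\[
\bar w(\{z_x\})\le8\,\E_h\sup_u|\ip h{\Psi(u)}|
\le16\sqrt2\Bigl(1+n^{-1/2}\E_h\sup_u|\ip h{Wu'}|\Bigr).
\]
The last term in parentheses is a $1$-Lipschitz function of $W$ in the Frobenius norm, with mean at most $\omega$. Gaussian concentration proves (iii).
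\end{proof}

\section{Proofs for the second layer}\label{app:second}

\subsection{Smoothing the decision rule}

In this subsection $G\sim N(0,I_k)$.

\begin{lemma}\label{lem:smooth}
Let $Z^\pm\subset S^{k-1}$ be unions of at most $N$ sets $Z_i^\pm$. Suppose that $p_0,p_{ij}\in B_2^k$ satisfy $\ip{p_0}z\ge\gamma$ on $Z^+\cup Z^-$, $\ip{p_{ij}}z\ge\gamma$ on $Z_i^+$, and $\ip{p_{ij}}z\le-\gamma$ on $Z_j^-$. Put $s=\gamma^{-1}\sqrt{2\log(4N+4)}$. Then there is an even measurable function $\psi:\R^k\to[-1,1]$ with
\[
\pm\,\E\psi(G+sz)\ge\tfrac12\qquad(z\in Z^\pm).
\]
\end{lemma}

\begin{proof}
On the halfspace $\ip{p_0}y>0$, let $\psi(y)=1$ if $\max_i\min_j\ip{p_{ij}}y>0$, and $\psi(y)=-1$ otherwise. Extend $\psi$ evenly, with value zero on the boundary.

If $z\in Z_i^+$, then $\psi(G+sz)=1$ unless $\ip pG\le-s\gamma$ for $p=p_0$ or for one of the vectors $p_{ij}$ with this $i$. These at most $N+1$ events have total probability at most $(N+1)e^{-s^2\gamma^2/2}=1/4$. If $z\in Z_j^-$, the same argument applies to $p_0$ and the vectors $-p_{ij}$ with this $j$.
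\end{proof}

Let $\He_\ell$ be the probabilists' Hermite polynomials. In $L^2$ of the Gaussian measure, $\relu=\sum_\ell\mu_\ell\He_\ell/\ell!$, where integration by parts gives
\begin{equation}\label{eq:mu}
\mu_0=\frac1{\sqrt{2\pi}},\qquad |\mu_{2j}|=\frac{(2j-3)!!}{\sqrt{2\pi}}\ge\frac{(j-1)!}{\sqrt{2\pi}}\quad(j\ge1).
\end{equation}

\begin{lemma}\label{lem:represent}
Let $\psi:\R^k\to[-1,1]$ be even and measurable, and let $s>0$. There is a function $A$ with $\norm{A(G)}_{L^4}\le B_0:=\sqrt{2\pi}\,(1+3s^2e^{3s^2})$ such that
\[
\E A(G)\relu\ip Gz=\E\psi(G+sz)\qquad(z\in S^{k-1}).
\]
\end{lemma}

\begin{proof}
Let $\psi_\ell$ be the projection of $\psi$ onto the $\ell$th Gaussian chaos. It vanishes for odd $\ell$. For a unit vector $z$, the function $\He_\ell(\ip Gz)$ lies in the $\ell$th chaos. The Gaussian likelihood ratio and the Hermite generating function give
\begin{equation}\label{eq:series}
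\E\psi(G+sz)=\E\,\psi(G)e^{s\ip Gz-s^2/2}
=\sum_{\ell\text{ even}}\frac{s^\ell}{\ell!}\,\E\,\psi_\ell(G)\He_\ell(\ip Gz).
\end{equation}
Set $A=\sum_{\ell\text{ even}}s^\ell\psi_\ell/\mu_\ell$. Gaussian hypercontractivity \cite[Chapter~5]{Janson} states that $\norm{\psi_\ell}_{L^4}\le3^{\ell/2}\norm{\psi_\ell}_{L^2}$, and $\norm{\psi_\ell}_{L^2}\le1$. By \eqref{eq:mu}, the series for $A$ converges in $L^4$ with norm at most $B_0$. Pairing it with the expansion of ReLU gives the right side of \eqref{eq:series}.
\end{proof}

\subsection{Realization at finite width}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Condition on a first layer satisfying Theorem~\ref{thm:first}. Apply Lemmas~\ref{lem:smooth} and~\ref{lem:represent} to the points $z_x$, with gap $\gamma/60$. We obtain $A$ such that, for $g\sim N(0,I_n)$,
\[
\chi(x)\,\E A(g)\relu\ip g{z_x}\ge\tfrac12,\qquad \norm{A(g)}_{L^4}\le B_0\le N^{C/\gamma^2}.
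\]
Let $B=16B_0^2$, and let $\beta$ be independent of $g$ with the law of $\widehat b_1/\lambda$. Since $\widehat\lambda\le\lambda$, we have $|\beta|\le1$ and $\pi_0:=\Pp\{|\beta|\le1/(128B)\}\ge1/(128B)$. Define
\[
\widehat A(g,\beta)=\pi_0^{-1}A(g)\,\one_{\{|A(g)|\le B\}}\one_{\{|\beta|\le1/(128B)\}},\qquad |\widehat A|\le128B^2.
\]
Put $r_x=\lambda/\norm{\Phi(x)}\le8$. Truncating $A$ changes the expectation above by at most $B^{-1}\E A(g)^2|\ip g{z_x}|\le1/16$. Inserting a bias $r_x\beta$ with $|\beta|\le1/(128B)$ changes it by at most a further $1/16$. Therefore
\[
\chi(x)\,\E\widehat A(g,\beta)\relu(\ip g{z_x}+r_x\beta)\ge\tfrac38.
\]

The assumed width ensures $\widehat n\ge CB^4\Gamma$. By Lemma~\ref{lem:empirical} and Theorem~\ref{thm:first}(iii), with probability at least $1-\eta/4$ the corresponding average over the second layer is at least $1/4$ for all $x$. The vector with coordinates $v_a=\widehat A(\widehat W_{a,\cdot},\widehat b_a/\lambda)/(128B^2\sqrt{\widehat n})$ has norm at most one, and
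\[
\chi(x)\ip v{F(x)}\ge\frac{\sqrt2\,\norm{\Phi(x)}}{512B^2}\ge N^{-C/\gamma^2}\norm{U_x}.
\]
Normalizing $v$ can only increase the left side. Finally, \eqref{eq:gordon} gives $\norm{\widehat Wz_x}\le2\sqrt{\widehat n}$ for all $x$ with probability at least $1-\eta/4$. Then $\norm{F(x)}\le\sqrt2(2\norm{\Phi(x)}+\lambda)\le16\norm{U_x}$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

Let $Q\ge2^{11}$ be a power of two, and let $M$ be an integer with $\log M\ge Q^8$. Both are chosen in Subsection~\ref{app:parameters}. Put
\[
m=Q^4,\qquad k=Q^5,\qquad h=m/2,\qquad \Lambda=(2m+1)^{2Q},\qquad \xi=M^{-k/64}.
\]
Let $\F$ be the field with $k$ elements. Our alphabet is $\Omega=\F^h$, with two distinguished symbols $\oplus=(0,\dots,0)$ and $\ominus=(0,\dots,0,1)$. A matrix $X\in\Omega^{m\times m}$ is \emph{positive} if one of its rows consists entirely of $\oplus$, and \emph{negative} if one of its columns consists entirely of $\ominus$. No matrix is both.

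\subsection{Local functions cannot distinguish rows from columns}

A real function on $\Omega^{m\times m}$ is \emph{local} if it is a sum of functions, each depending only on a submatrix with at most $Q$ rows and at most $Q$ columns.

\begin{lemma}\label{lem:local}
Let $P$ be local and $\varepsilon\ge0$. If $P\ge-\varepsilon$ on positive matrices and $P\le\varepsilon$ on negative matrices, then $|P|\le2\Lambda\varepsilon$ on all of $\Omega^{m\times m}$.
\end{lemma}

\begin{proof}
Let $X^0$ be the triangular matrix with $X^0_{rc}=\oplus$ for $r\le c$ and $X^0_{rc}=\ominus$ for $r>c$. Put $b=16Q^2$. For $0\le j\le m/b$, let $\mathcal X_j$ consist of the matrices whose disagreements with $X^0$ outside the corner $[jb]\times[jb]$ lie in a submatrix with at most $Q$ rows and at most $Q$ columns. Let $\nu_j=\max_{\mathcal X_j}|P|$.

\emph{Extrapolation.} We first show
\begin{equation}\label{eq:extrapolate}
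\norm P_\infty\le\Lambda\nu_0.
\end{equation}
Fix $X$. For a set $I$ of rows and columns, let $X_I$ agree with $X$ at entries whose row and column both belong to $I$, and with $X^0$ elsewhere. M\"obius inversion over sets of rows and columns gives
\[
P(X)=\sum_J\sum_{I\subset J}(-1)^{|J\setminus I|}P(X_I).
\]
If $J$ has more than $Q$ rows or more than $Q$ columns, each summand of $P$ ignores some member of $J$, so the inner sum vanishes. In every remaining term $X_I\in\mathcal X_0$. There are $\bigl(\sum_{i\le Q}\binom mi2^i\bigr)^2\le\Lambda$ such terms, which proves \eqref{eq:extrapolate}.

\emph{Doubling.} Suppose that $j<m/b$ and $\nu_j>2\varepsilon$. We show that $\nu_{j+1}\ge2\nu_j$. Choose $X\in\mathcal X_j$ with $|P(X)|=\nu_j$, and suppose first that $P(X)>0$.

Let $J$ be the set of columns $c\in(jb,(j+1)b]$ on which $X$ agrees with $X^0$. Then $|J|\ge b-Q\ge8Q^2$. For $I\subset J$, obtain $X^I$ from $X$ by writing $\ominus$ in all positions $(r,c)$ with $c\in I$ and $r\le(j+1)b$. Every $X^I$ lies in $\mathcal X_{j+1}$. Moreover $X^{\{c\}}$ is negative, since the entries of column $c$ with $r>(j+1)b$ already equal $\ominus$.

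Let $f(y)=\E P(X^I)$, where $I$ contains each element of $J$ independently with probability $y$. By locality, $f$ is a polynomial of degree at most $Q$. Also $|f|\le\nu_{j+1}$ on $[0,1]$. Markov's inequality for polynomials gives
\[
2Q^2\nu_{j+1}\ge-f'(0)=\sum_{c\in J}\bigl(P(X)-P(X^{\{c\}})\bigr)\ge8Q^2(\nu_j-\varepsilon)\ge4Q^2\nu_j.
\]
If $P(X)<0$, use rows and $\oplus$ instead. This is valid because $X^0_{rc}=\oplus$ for $r\le(j+1)b<c$.

\emph{Conclusion.} If $\nu_0>2\varepsilon$, then $m/b=Q^2/16$ doublings give $\norm P_\infty\ge2^{Q^2/16}\nu_0$. This contradicts \eqref{eq:extrapolate}, since $2^{Q^2/16}>\Lambda$ for $Q\ge2^{11}$. Thus $\nu_0\le2\varepsilon$, and \eqref{eq:extrapolate} completes the proof.
\end{proof}

\subsection{Encoding the matrix problem into convex cells}

View $\F$ as a five-dimensional vector space over its subfield with $Q$ elements. Choose distinct linear hyperplanes $T_1,\dots,T_m\subset\F$. They satisfy
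\begin{equation}\label{eq:design}
|T_r|=m,\qquad |T_r\cap T_{r'}|=m/Q\quad(r\ne r').
\end{equation}
A \emph{word} is an element $a=(a_i)_{i\in\F}$ of $[M]^\F$. A \emph{key} $\phi$ is a family of functions $\phi_{rci}:[M]\to\F$, indexed by $r,c\in[m]$ and $i\in\F$. Define $X(a,\phi)\in\Omega^{m\times m}$ by
\[
X(a,\phi)_{rc}=\sum_{i\in T_r\cup T_c}\phi_{rci}(a_i)\,(1,i,i^2,\dots,i^{h-1}).
\]
In all expectations below, $a$ and $\phi$ are independent and uniform. Any $h$ of the vectors $(1,i,\dots,i^{h-1})$ form a basis of $\Omega$, and different entries use different functions $\phi_{rci}$. Hence $X(a,\phi)$ is uniform on $\Omega^{m\times m}$.

Suppose $u_1,\dots,u_M\in S^{d_0-1}$ have pairwise inner products at most $1-\rho$. Embed the words as unit vectors
\[
x_a=k^{-1/2}(u_{a_i})_{i\in\F}\in\R^{kd_0}.
\]
For a fixed key, and for $\alpha\in[M]^{T_r}$ and $\alpha'\in[M]^{T_c}$, define
\begin{align*}
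E^+_{r,\alpha}&=\conv\{x_a:\ a|_{T_r}=\alpha,\ \text{row $r$ of $X(a,\phi)$ consists of $\oplus$}\},\\
E^-_{c,\alpha'}&=\conv\{x_a:\ a|_{T_c}=\alpha',\ \text{column $c$ of $X(a,\phi)$ consists of $\ominus$}\}.
\end{align*}
Let $S_\phi^\pm$ be the unions of these cells, with empty cells discarded. Thus $x_a\in S_\phi^+$ if $X(a,\phi)$ is positive, and $x_a\in S^-_\phi$ if it is negative.

\begin{lemma}\label{lem:cells}
For every key, each class has at most $M^{2m}$ cells, and opposite cells have distance at least $\rho/(4\sqrt Q)$.
\end{lemma}

\begin{proof}
The number of cells is at most $mM^m\le M^{2m}$. Let $x_a$ and $x_{a'}$ be generating points of $E^+_{r,\alpha}$ and $E^-_{c,\alpha'}$. Put $J=\{i\in T_r\cup T_c:a_i\ne a_i'\}$. Subtracting the two $(r,c)$ entries gives
\[
\sum_{i\in J}y_i(1,i,\dots,i^{h-1})=(0,\dots,0,1)
\]
for some $y_i\in\F$. If $|J|\le h-1$, the first $h-1$ coordinates form a Vandermonde system that forces every $y_i$ to vanish. Hence $|J|\ge h$.

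Let $v\in\R^{kd_0}$ have blocks $v_i=\one_{\{i\in T_r\}}u_{\alpha_i}-\one_{\{i\in T_c\}}u_{\alpha'_i}$. This vector depends only on the two cells, and $\norm v\le2\sqrt m$. We have
\[
\ip v{x_a-x_{a'}}
=\frac1{\sqrt k}\Bigl(\sum_{i\in T_r}+\sum_{i\in T_c}\Bigr)\bigl(1-\ip{u_{a_i}}{u_{a_i'}}\bigr)\ge\frac{\rho h}{\sqrt k}.
\]
The inequality extends to the convex hulls. Their distance is therefore at least $\rho h/(2\sqrt{km})=\rho/(4\sqrt Q)$.
\end{proof}

\subsection{Average scores are nearly local}

Let $f_a$ and $g_\phi$ be arbitrary vectors in the unit ball of a real Hilbert space, indexed by words and keys respectively. We call
\[
P(X)=\E\bigl[\ip{f_a}{g_\phi}\ \big|\ X(a,\phi)=X\bigr]
\]
an \emph{average score}.

\begin{lemma}\label{lem:score}
Every average score $P$ is within $\xi$ of a local function in the supremum norm. Consequently, if $\varepsilon\ge0$, $P\ge-\varepsilon$ on positive matrices, and $P\le\varepsilon$ on negative matrices, then
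\[
\norm P_\infty\le3\Lambda(\varepsilon+\xi).
\]
\end{lemma}

\begin{proof}
The characters of the additive group $\Omega^{m\times m}$ are
\[
e_\zeta(X)=(-1)^{\Tr\sum_{r,c}\zeta_{rc}\cdot X_{rc}},\qquad\zeta\in\Omega^{m\times m},
\]
where $\Tr:\F\to\F_2$ is the trace. Regard $\zeta_{rc}\in\F^h$ as the coefficient vector of a polynomial $\zeta_{rc}(\cdot)$ of degree less than $h$. Then
\[
e_\zeta(X(a,\phi))=\prod_{r,c}\ \prod_{i\in T_r\cup T_c}(-1)^{\Tr(\phi_{rci}(a_i)\zeta_{rc}(i))}.
\]
Let $I_\zeta$ be the set of $i$ such that $i\in T_r\cup T_c$ and $\zeta_{rc}(i)\ne0$ for some $r,c$. The values of the key are independent and uniform. Hence $\E_\phi\,e_\zeta(X(a,\phi))e_\zeta(X(a',\phi))$ equals one if $a$ and $a'$ agree on $I_\zeta$, and zero otherwise.

Since $X(a,\phi)$ is uniform, the Fourier coefficients of $P$ are $\widehat P(\zeta)=\E\,e_\zeta(X(a,\phi))\ip{f_a}{g_\phi}$. By Cauchy--Schwarz,
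\begin{equation}\label{eq:fourier}
\widehat P(\zeta)^2\le\E_\phi\bigl\|\E_a\,e_\zeta(X(a,\phi))f_a\bigr\|^2
=\E_{a,a'}\one_{\{a=a'\text{ on }I_\zeta\}}\ip{f_a}{f_{a'}}\le M^{-|I_\zeta|}.
\end{equation}

If the nonzero entries of $\zeta$ meet at most $Q$ rows and at most $Q$ columns, then $e_\zeta$ is local. Otherwise they meet at least $Q/4$ rows or at least $Q/4$ columns. A nonzero polynomial $\zeta_{rc}$ has fewer than $h=m/2$ roots. So $I_\zeta$ contains at least half of each of $Q/4$ distinct hyperplanes. By \eqref{eq:design},
\[
|I_\zeta|\ge\frac Q4\cdot\frac m2-\binom{Q/4}2\frac mQ\ge\frac k{16}.
\]
There are $k^{hm^2}$ characters in all. By \eqref{eq:fourier}, those of the second kind contribute at most $k^{hm^2}M^{-k/32}$ to $P$ at any point. This is at most $\xi$, because for $Q\ge2^{11}$,
\[
hm^2\log k=\tfrac52Q^{12}\log Q\le\frac{Q^{13}}{64}\le\frac k{64}\log M.
\]
Finally, Lemma~\ref{lem:local}, applied to the local part with $\varepsilon+\xi$, gives $\norm P_\infty\le2\Lambda(\varepsilon+\xi)+\xi$.
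\end{proof}

\subsection{Width and margin}

We use Forster's theorem \cite[Theorem~4.1]{Forster} in the following form. Let $(y_a)$ be a finite family of at least $p$ vectors in $\R^p$, any $p$ of which are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $f_a=Ay_a/\norm{Ay_a}$ satisfy $\E_af_af_a^\top=I/p$.

\begin{proposition}\label{prop:core}
Let $F$ be a deterministic map defined on the points $x_a$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ takes values in $\R^n$, it separates the points $x_a\in S_\phi^+$ from the points $x_a\in S_\phi^-$ for at most a fraction $(n+1)M^{-k/128}$ of the keys.
\item If $F$ takes values in the unit ball of a real Hilbert space, it does so with margin $t\in(0,1]$ for at most a fraction $t^{-1}M^{-k/128}$ of the keys.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case let $\mathcal G$ be the set of successful keys. We have $21\Lambda^2\xi\le M^{-k/128}$, since $\log(21\Lambda^2)\le Q^{13}/128$.

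(i) We may assume $n+1\le M^k$. Put $y_a=(F(x_a),1)$. For each $\phi\in\mathcal G$, choose $v_\phi\ne0$ such that $\ip{v_\phi}{y_a}$ is strictly positive when $X(a,\phi)$ is positive and strictly negative when $X(a,\phi)$ is negative. These finitely many inequalities survive a small perturbation of the $y_a$ into general position. Apply Forster's theorem with $p=n+1$. Let $g_\phi$ be the normalization of $A^{-\top}v_\phi$ for $\phi\in\mathcal G$, and let $g_\phi=0$ otherwise. Define
\[
P_1(X)=\E\bigl[\ip{f_a}{g_\phi}\ \big|\ X(a,\phi)=X\bigr],\qquad
P_2(X)=\E\bigl[\ip{f_a}{g_\phi}^2\ \big|\ X(a,\phi)=X\bigr].
\]
Both are average scores, since $\ip{f_a}{g_\phi}^2=\ip{f_a\otimes f_a}{g_\phi\otimes g_\phi}$.

If $X$ is positive, every number averaged in $P_1(X)$ lies in $[0,1]$. If $X$ is negative, every such number lies in $[-1,0]$. Lemma~\ref{lem:score} with $\varepsilon=0$ gives $\norm{P_1}_\infty\le3\Lambda\xi$. On positive and negative matrices we also have $0\le P_2\le|P_1|$. A second application of the lemma, with $\varepsilon=3\Lambda\xi$, gives $P_2\le12\Lambda^2\xi$ on \emph{all} matrices. By isotropy,
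\[
\frac{\Pp(\mathcal G)}{n+1}=\E\ip{f_a}{g_\phi}^2=\E_XP_2(X)\le12\Lambda^2\xi.
\]

(ii) For $\phi\in\mathcal G$, choose a readout $(v_\phi,\tau_\phi)$ with margin $t$ and $\norm{v_\phi}\le1$. If both classes are nonempty, then $|\tau_\phi|\le1$. Otherwise we may take $v_\phi=0$ and $\tau_\phi=\pm1$. Put $f_a=(F(x_a),1)/\sqrt2$ and $g_\phi=(v_\phi,\tau_\phi)/\sqrt2$, with $g_\phi=0$ outside $\mathcal G$. As before, their average score satisfies $\norm{P_1}_\infty\le3\Lambda\xi$.

The function $P_0(X)=\Pp\{\phi\in\mathcal G\mid X(a,\phi)=X\}$ is the average score of the scalars $1$ and $\one_{\mathcal G}(\phi)$. On positive and negative matrices, $0\le P_0\le2|P_1|/t$. Lemma~\ref{lem:score} gives
\[
\Pp(\mathcal G)=\E_XP_0(X)\le3\Lambda(6\Lambda\xi/t+\xi)\le21\Lambda^2\xi/t.\qedhere
\]
\end{proof}

\subsection{Choice of parameters}\label{app:parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
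Put $\sigma=\max\{1,L/d\}\in[1,\delta^{-2}]$. Then
\[
H=\frac L\sigma\log(e\sigma),\qquad \delta^{-26}\le H\le d\log(e\sigma).
\]
Let $\rho=\sigma^{-1/4}/4$, and let $Q$ be the largest power of two not exceeding $\rho^2/(16\delta^2)$. By \eqref{eq:range},
\[
2^{11}\le Q\le\frac1{256\delta^2},\qquad Q\ge\frac1{512\delta^2\sqrt\sigma},\qquad\frac{\rho}{4\sqrt Q}\ge\delta.
\]
Take $d_0=\lfloor d/k\rfloor$ and $M=\lfloor\exp(2^{-11}H/k)\rfloor$. Then $d_0\ge\max\{2,d/(2k)\}$. Since $H\ge\delta^{-26}\ge2^{12}Q^{13}$, we also have $\log M\ge2^{-12}H/k\ge Q^8$.

To obtain $u_1,\dots,u_M$, take a maximal subset of $S^{d_0-1}$ with pairwise inner products at most $1-\rho$. The caps of angular radius $\theta=\arccos(1-\rho)$ around its points cover the sphere. Each cap has normalized measure at most
\[
(\sin\theta)^{d_0-1}\le(2\rho)^{(d_0-1)/2}\le\rho^{d_0/8}.
\]
The logarithm of the number of points is therefore at least
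\[
\frac{d_0}8\log\frac1\rho\ge\frac{d\log(e\sigma)}{64k}\ge\frac H{64k}\ge\log M.
\]

The number of cells is admissible, because $\log(e\sigma)\le2\sqrt\sigma$ gives
\[
2m\log M\le\frac{2^{-10}H}Q\le\frac{\delta^2L\log(e\sigma)}{2\sqrt\sigma}\le\log N.
\]
Embed $\R^{kd_0}$ in $\R^d$. By Lemma~\ref{lem:cells}, $(S_\phi^+,S_\phi^-)\in\cC(N,\delta,d)$ whenever both classes are nonempty. Finally, $M^{-k/128}\le e^{-cH}$ with $c=2^{-19}$.

Apply Proposition~\ref{prop:core} to each realization of $F$ and average. For some key, the success probability over $F$ is at most the asserted bound. If that bound is less than one, both classes for this key are nonempty, since otherwise a constant readout would always succeed. If the bound is at least one, there is nothing to prove.
\end{proof}

\section{Proof of the optimal width formula}\label{app:optimal}

This appendix proves Theorem~\ref{thm:optimal}. The inequality $n_*\le n_{\relu}$ holds by definition.

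\subsection{The lower bound}

Theorem~\ref{thm:lower} gives $n_*+1\ge e^{cH}/2$, and hence $\log n_*\ge cH/2$ under \eqref{eq:range}. It remains to prove $n_*+1\ge cd$.

Fix a finite $1/4$-net $Y$ of $S^{d-1}$. For a unit vector $u$, the sets $S_u^\pm=\conv\{y\in Y:\pm\ip uy\ge1/2\}$ form a pair in $\cC(N,\delta,d)$. By averaging, some deterministic $F:Y\to\R^{n_*}$ separates their generating points for all $u$ in a set $\mathcal U=-\mathcal U$ of spherical measure at least $1/2$.

Milman's theorem \cite[Chapter~2]{MS} states that a $1$-Lipschitz function on $S^{d-1}$ is within $1/4$ of its median on the unit sphere of some subspace $V$ of dimension at least $cd$. Apply it to $\dist(\cdot,\mathcal U)$, which has median zero. Choose a finite symmetric $1/4$-net $\mathcal U_0\subset\mathcal U$. For $u\in\mathcal U_0$, choose separating affine readouts $v_u\in\R^{n_*+1}$ with $v_{-u}=-v_u$. The map
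\[
\Theta(z)=\sum_{u\in\mathcal U_0}\relu\bigl(\tfrac34-\norm{z-u}\bigr)v_u
\]
is odd and continuous. For a unit vector $z\in V$, at least one coefficient is positive. Take $y\in Y$ with $\norm{y-z}\le1/4$. Every $u$ with a positive coefficient satisfies $\norm{u-y}\le1$, and hence $\ip uy\ge1/2$. Therefore $\ip{\Theta(z)}{(F(y),1)}>0$. So $\Theta$ has no zero on the unit sphere of $V$, and the Borsuk--Ulam theorem gives $n_*+1\ge\dim V\ge cd$.

\subsection{The upper bound}

If $L\le d$, then $L=\delta^{-2}\log N$. Proposition~\ref{prop:gap}(i) and Theorem~\ref{thm:second} give $n_{\relu}\le d\,e^{CL}$, as required.

Suppose now that $L>d$, so that $H\ge d$. Put $D=d+1$ and $\bar x=(x,1)/\norm{(x,1)}$. We make the first layer separate the classes, and let the second layer preserve this separation.

\emph{A separating polynomial.} If $\log N>d$, cover each class by at most $(9/\delta)^d$ balls of radius $\delta/4$ centered in that class. Use their intersections with $B_2^d$ as new cells, with gap $\delta/2$. In either case, Proposition~\ref{prop:gap}(i) lets us apply Lemma~\ref{lem:smooth} to the points $\bar x$, with $p_0=e_D$ and gap $\delta/8$. The resulting scale satisfies $s^2\le CL^2/d$. Indeed, $s^2\le CL$ if $\log N\le d$. Otherwise $s^2\le CL\log(9/\delta)$ and $L/d=\delta^{-2}$.

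On the sphere, the $j$th term of \eqref{eq:series} is an even polynomial of degree at most $j$, bounded by $s^j/\sqrt{j!}$. Truncating at $\ell=\lceil16s^2\rceil$ causes an error of at most $1/4$. We obtain an even polynomial $P$ of degree at most $\ell$ with $|P|\le2$ on $S^{d}$ and $\chi(x)P(\bar x)\ge1/4$. Moreover,
\[
J:=\binom{D+\ell}D\le\bigl(e(1+\ell/D)\bigr)^D\le e^{CH}.
\]

\emph{A bounded coefficient.} We use the spherical harmonic expansion of ReLU, as in \cite{Bach}. On $S^d$, write $P=\sum_jY_j$, where $Y_j$ is harmonic and homogeneous of even degree $j\le\ell$. Let $G\sim N(0,I_D)$ and $\theta=G/\norm G$. Harmonicity gives $\E Y_j(G+rz)=r^jY_j(z)$. Comparing coefficients of $r$ in the expansion \eqref{eq:series} for $Y_j$ shows that $\E Y_j(G)\relu\ip Gz=\mu_jY_j(z)$ for unit $z$. Hence
\[
A_0=\sum_j\frac{\E\norm G^{j+1}}{\mu_j}\,Y_j\qquad\text{satisfies}\qquad\E A_0(\theta)\relu\ip\theta z=P(z).
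\]
Here $\E\norm G^{j+1}=(D+1)(D+3)\cdots(D+j-1)\,\E\norm G$. By \eqref{eq:mu}, each multiplier has absolute value at most $\sqrt{2\pi D}\,(\ell+1)J$. Orthogonality gives $\norm{A_0}_{L^2}\le e^{CH}$. Since $A_0$ belongs to a rotation-invariant space of dimension at most $J$, we get $\norm{A_0}_\infty\le\sqrt J\norm{A_0}_{L^2}\le e^{CH}$.

\emph{The first layer.} Take $\lambda=\sqrt D$. On the ball $\sqrt DB_2^D$, the density of a row $(g,b)$ is at least $e^{-CD}$. This ball contains $[-1,1]^D$, so its uniform density is at most one. Let $A(g,b)$ be $A_0((g,b)/\norm{(g,b)})$ times the ratio of the uniform density to the row density. A uniform point of the ball has mean norm at least $1/2$. Therefore
\[
|A|\le e^{CH},\qquad\chi(x)\,\E A(g,b)\relu(\ip gx+b)\ge\tfrac18.
\]
Apply Lemma~\ref{lem:empirical} with $T=\lambda^{-1}B_2^d$ and $\beta=b/\lambda$, and use \eqref{eq:gordon} to get $\norm{\Phi(x)}\le C\lambda$. For some $n\le e^{CH}$, with probability at least $3/4$ there is a unit vector $p$ such that
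\[
\chi(x)\ip p{\Phi(x)}\ge\gamma_1\norm{\Phi(x)}>0\qquad(x\in S^+\cup S^-),
\]
where $\gamma_1=e^{-CH}$.

\emph{The second layer.} Take $\widehat\lambda=0$ and use the coefficient $\sqrt{\pi/2}\,\sign\ip pg$. As in \eqref{eq:linear}, it represents the linear function $\frac12\ip pz$. The normalized first-layer features satisfy $\bar w\le\sqrt n$. By Lemma~\ref{lem:empirical}, width $\widehat n=\lceil Cn/\gamma_1^2\rceil\le e^{CH}$ preserves all signs with conditional probability at least $3/4$. Thus $n_{\relu}\le e^{CH}$, which completes the proof. \qed

\end{document}
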